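# Non-bifurcating phylogenetic tree inference via the negative LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled ancestors and polytomies appear in a phylogeny as branches of length zero, which suggests finding them with a LASSO penalty. Since branch lengths are non-negative, this penalty is linear and makes sense with either sign. We ask which sign is right, and show that for densely sampled trees it is the negative one. A small *reward* for total tree length consistently recovers the zero-length branches, in one step, without adaptive weights, and even when the topology is unknown. A small penalty of the usual sign does no better than no penalty, and under further conditions finds no zero-length branch at all. The reversal holds for sampled ancestors at all branch lengths, and for polytomies under a short-branch condition that does not depend on the size, shape or degrees of the tree. We show that it can fail for polytomies with long branches.

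## 1. Introduction

Densely sampled populations of viruses or B cells often have non-bifurcating histories. A genotype may be sequenced together with its descendants (a *sampled ancestor*), or it may give rise to several lineages at once (a *polytomy*). Either feature is represented on a binary tree by branches of length zero.

Zhang, Dinh and Matsen (2018) proposed to find these branches by penalized likelihood, and proved that the adaptive LASSO does so consistently. The plain LASSO behaved oddly in their simulations. Out of 50 zero-length branches it found 32, and this count did not move as the penalty grew by a factor of 160, except once, when it fell to 31. They concluded that the penalty is not strong enough.

In this paper, we ask whether it points in the right direction. In regression, a negative multiple of the $\ell_1$ norm has a concave kink that repels estimates from zero. On a tree, the $\ell_1$ norm is just the total length, and zeros come from the non-negativity constraint. So the sign that favors zeros has to be computed.

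To see what can happen, consider a sampled ancestor with two descendants. A site at which both descendants mutate to the same state looks like one mutation on the ancestor's own pendant branch. A penalty $\lambda$ shrinks each short branch by a factor of about $1+\lambda$, and so shrinks the predicted frequency of these parallel mutations by about $(1+\lambda)^2$. The fit makes up the deficit by opening the zero-length branch. For $\lambda<0$, parallel mutations are over-predicted and the branch stays closed.

We prove that this effect governs whole trees. For any reversible model with positive rates, and for trees that have short branches or no unsampled polytomies, a sequence $\lambda_k\to0$ consistently recovers the zero-length branches from $k$ sites if and only if
$$\sqrt k\,\lambda_k\to-\infty .$$
Under the Jukes–Cantor model we also compute the spurious lengths that a positive penalty creates, and show that no non-negative tuning, however large, makes the phylogenetic LASSO topologically consistent.

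The main difficulty is that the sign depends on the inverse Fisher information of a latent-variable model. On a large tree a typical site carries many mutations even when every branch is short, so an expansion in the number of mutations is not available. We instead compare two independent ancestral reconstructions of a site and control the regions where they disagree.

## 2. Mathematical framework

### 2.1 Phylogenetic tree

Let $\tau$ be an unrooted binary tree with $N\ge3$ leaves and edge set $E$. Branch lengths range over $\mathcal T=[0,g_0]^E$, and $\mathcal A(q)=\{e:q_e=0\}$.

**Assumption 2.1.** The true vector $q^*$ lies in $[0,g_0)^E$, any two leaves are at positive distance, and $A=\mathcal A(q^*)$ is non-empty. We write $S=E\setminus A$.

Contracting $A$ gives a tree $T^*$ with edge set $S$. A vertex of $T^*$ is *observed* if it is the image of a leaf, and *hidden* otherwise. Hidden vertices have degree at least 3.

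Let $e\in A$ be contracted into the vertex $v$. We call $e$ observed or hidden according as $v$ is. The edge $e$ divides the edges of $T^*$ at $v$ into two *sides*. A side is *free* unless $v$ is observed and its leaf lies on that side. Let $\sigma_e$ be a free side of least size, and put
$$m_e=|\sigma_e|\ge2 .$$
This is the parsimony score on $T^*$ of the split defined by $e$. We call $e$ *balanced* if it is hidden and its other side $\sigma'_e$ also has $m_e$ edges.

### 2.2 Phylogenetic likelihood

Sites evolve independently on $r\ge2$ states under a known rate matrix $Q$. We assume that $Q$ is reversible with stationary law $\pi$, has positive off-diagonal entries, and has mean rate 1. The transition matrix on an edge $f$ is $M_f=e^{q_fQ}$. The *Jukes–Cantor model* has $Q_{xy}=\alpha:=1/(r-1)$ for all $x\ne y$.

Let $P_q$ be the law of the leaf states $Y$ at one site, and put $P^*=P_{q^*}$. By Assumption 2.1, $P^*(\psi)>0$ for every pattern $\psi$. Let $\hat p$ be the empirical distribution of $k$ sites, and set
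$$F(q;p)=\sum_\psi p(\psi)\log P_q(\psi).$$
Thus $F(q;\hat p)$ is the log-likelihood per site.

### 2.3 Regularized estimators with a signed penalty

**Definition 2.2.** For $\lambda\in\mathbb R$, let
$$q^{k,\lambda}\in\operatorname*{argmin}_{q\in\mathcal T}\Big\{-F(q;\hat p)+\lambda\sum_{e\in E}q_e\Big\}.\tag{2.1}$$
For $\lambda>0$ this is the phylogenetic LASSO. For $\lambda<0$ we call it the *negative LASSO*. We say that $\lambda$ *recovers* $A$ if the minimizer is unique and $\mathcal A(q^{k,\lambda})=A$.

Small $|\lambda|$ is the case of main interest. Indeed, near $q^*$ a minimizer satisfies $\partial_fF=\lambda$ for $f\in S$, so any tuning that estimates the branch lengths consistently has $\lambda_k\to0$.

### 2.4 Related work

Three lines of work are relevant.

- **Support recovery.** The LASSO selects the right variables essentially when an irrepresentable condition holds (Zhao and Yu, 2006; Zou, 2006). Lee et al. (2013) and Li et al. (2014) treat general M-estimators. Our Lemma 3.2 is the standard argument of this literature, with $\lambda$ allowed either sign.
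- **Unexpected effects of penalties.** The closest result we know is that of Ying et al. (2020): in Laplacian-constrained graphical models, a sufficiently large $\ell_1$ penalty yields a complete graph. Their remedy is a non-convex penalty. Slawski and Hein (2013) show that non-negativity can replace regularization, and Kobak et al. (2020) show that the best ridge penalty for prediction can be negative. We know of no earlier consistency theorem for a negative $\ell_1$ penalty.
- **Short branches.** Likelihood is known to reduce to parsimony when branches are short relative to the size of the tree (see Štefankovič and Vigoda, 2010). The role of parallel mutations above recalls long-branch attraction (Felsenstein, 1978). Clancy et al. (2025) bound the expected Hessian uniformly in the size of the tree, for the two-state symmetric model on binary trees with comparable positive lengths. Their bounds hold on a box around the truth. Ours hold only at the truth, but allow general $Q$, arbitrary degrees and zero lengths, and are precise enough to determine the sign.

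Our proofs combine the missing-information identity of Louis (1982), the cluster-swapping argument of van den Berg (1993), and a Peierls-type count.

## 3. Theoretical properties of the signed LASSO

We first reduce recovery to one number for each zero-length branch, and then estimate these numbers. All proofs are in the Appendix.

### 3.1 Definitions and lemmas

**Definition 3.1.** Let $s_e=\partial_e\log P_q(Y)|_{q=q^*}$, and let $I_{ef}=\mathbb E[s_es_f]$ be the Fisher information. Put
$$\kappa_e=I_{eS}I_{SS}^{-1}\mathbf 1\quad(e\in A),\qquad J=I_{AA}-I_{AS}I_{SS}^{-1}I_{SA}.$$

With non-negative parameters, the irrepresentable condition reads $\kappa_e<1$.

**Lemma 3.2.** *The matrices $I$ and $J$ are positive definite. If $\kappa_e\neq1$ for all $e\in A$, there are constants $\lambda_0,c,C>0$ and random variables $(\hat\lambda_e)_{e\in A}$ with the following properties.*

*(i) With probability at least $1-Ce^{-ck}$, simultaneously for all $|\lambda|\le\lambda_0$, the value $\lambda$ recovers $A$ if and only if*
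$$(\kappa_e-1)(\hat\lambda_e-\lambda)\ge0\quad\text{for all }e\in A .$$

*(ii) The vector $\big(\sqrt k(\kappa_e-1)\hat\lambda_e\big)_{e\in A}$ converges in law to $\xi\sim N(0,J)$, and $\mathbb P(|\hat\lambda_e|\ge t)\le Ce^{-ckt^2}$ for all $t>0$.*

**Lemma 3.3.** *Suppose that $u=I^{-1}\mathbf 1$ has $u_e<0$ for all $e\in A$. If $\lambda_k\to0$ and $\sqrt k\lambda_k\to+\infty$, then $q^{k,\lambda_k}\to q^*$ and $q_e^{k,\lambda_k}/\lambda_k\to-u_e$ for all $e\in A$, in probability.*

### 3.2 Topological consistency of the negative LASSO

Our central result is that the irrepresentable inequality is reversed on every zero-length branch at once.

**Theorem 3.4.**

*(i) If $e\in A$ is observed, then $\kappa_e=m_e$, whatever the branch lengths.*

*(ii) For each $\theta\in(0,1)$ there is $c_0=c_0(Q,\theta)>0$ such that, on every tree with*
$$\Big(\max_{f\in S}q_f^*\Big)^2\le c_0\min_{f\in S}q_f^*,\tag{3.1}$$
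*we have $\kappa_e\ge(1-\theta)m_e$ for all $e\in A$.*

Condition (3.1) says that one mutation on any positive branch is much more likely than mutations on two given branches. It allows branch lengths of different orders of magnitude, and places no bound on the total length of the tree.

Call $q^*$ *admissible* if every zero-length branch is observed, or if (3.1) holds with $c_0(Q,1/4)$. In both cases $\kappa_e\ge3/2$ for all $e\in A$.

**Theorem 3.5.** *Let $q^*$ be admissible. There are $\lambda_0,c,C>0$, depending on $Q,\tau,q^*,g_0$, such that the following hold.*

*(i) Each $\lambda\in[-\lambda_0,0)$ recovers $A$ with probability at least $1-Ce^{-ck\lambda^2}$.*

*(ii) A sequence $\lambda_k\in[-\lambda_0,\lambda_0]$ recovers $A$ with probability tending to one if and only if $\sqrt k\lambda_k\to-\infty$.*

*(iii) Outside an event of probability $Ce^{-ck}$, if some $\lambda\in[0,\lambda_0]$ recovers $A$, then so does $\lambda=0$. The probability that some $\lambda\in[0,\lambda_0]$ recovers $A$ tends to $\mathbb P(\xi\ge0)\le1/2$.*

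*(iv) Suppose that (2.1) is also minimized over all binary topologies, with $\lambda\in[-\lambda_0,0)$. With probability at least $1-Ce^{-ck\lambda^2}$, contracting the zero-length branches of any minimizer gives the topology of $T^*$.*

By (iii), even an oracle that knows $A$ gains nothing from a small positive penalty.

### 3.3 Inconsistency of the positive LASSO

A positive penalty can do much worse than miss one zero. Under the Jukes–Cantor model, define
$$h(\sigma)=\alpha^{|\sigma|-1}\prod_{i\in\sigma}q_i^*,\qquad H_e=\begin{cases}h(\sigma_e)+h(\sigma'_e)&\text{if $e$ is balanced},\\ h(\sigma_e)&\text{otherwise}.\end{cases}$$
To leading order, $H_e$ is the probability that parallel mutations imitate a mutation on $e$.

**Theorem 3.6.** *Assume the Jukes–Cantor model and fix $K,D\ge1$. There is $\varepsilon_0(r,K,D)>0$ with the following property. Let $T^*$ have degrees at most $D$ and branch lengths in $[\varepsilon/K,\varepsilon]$, where $\varepsilon\le\varepsilon_0$. If $\lambda_k\to0$ and $\sqrt k\lambda_k\to+\infty$, then*
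$$\mathbb P\big(\mathcal A(q^{k,\lambda_k})=\emptyset\big)\to1 .$$
*For each $e\in A$, the ratio $q_e^{k,\lambda_k}/\lambda_k$ converges in probability to $(1+O(\varepsilon))H_e$, with an implied constant depending only on $r,K,D$.*

So the usual tuning for support recovery returns a fully bifurcating tree. For sampled ancestors there is also a deterministic statement, which covers large penalties and local minimizers.

**Theorem 3.7.** *Assume the Jukes–Cantor model, with arbitrary branch lengths. Suppose that $\eta=\max_\psi|\hat p(\psi)/P^*(\psi)-1|\le1/5$ and $\lambda>4\eta$. Let $q$ be a local minimizer of (2.1) with finite objective and $q_f>0$ for all $f\in S$. Then every pendant branch of $q$ has positive length.*

**Remark 3.8.** Every topology carries an admissible $q^*$ whose only zero is a pendant branch. For this $q^*$, Theorems 3.5(iii) and 3.7 show that the probability that *any* $\lambda\in[0,\infty)$ recovers $A$ tends to $1/2$. Hence the Jukes–Cantor phylogenetic LASSO is not topologically consistent on any topology, under any tuning rule.

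## 4. An example with long branches

The number $\kappa_e$ has a classical meaning. Give $e$ a small length $\delta$, and fit the contracted tree $T^*$ to the resulting distribution by maximum likelihood. By (6.4) below, the fitted total length grows by $\kappa_e\delta+O(\delta^2)$, while the true length grows by $\delta$. So $\kappa_e>1$ says that the wrong tree is longer, which is a local form of the minimum evolution principle. The positive LASSO fails where this principle succeeds.

Minimum evolution is consistent with ordinary least-squares lengths (Rzhetsky and Nei, 1993), but can fail with weighted least squares (Gascuel et al., 2001). The next example is in the spirit of the latter result.

**Proposition 4.1.** *Assume the Jukes–Cantor model and put $\beta=r/(r-1)$. On the quartet $12|34$, let the internal edge $e$ have length zero. Define the pendant lengths by $e^{-2\beta q_i^*}=ta_i$, where $a=(b,1/b,1,1)$ and $b>0$. Then*
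$$\lim_{t\to0}\kappa_e=\frac{8}{4+b+1/b}.$$

For $b=5$ and small $t$ we have $\kappa_e<1$, and by Lemma 3.2 the usual sign is the right one. Thus (3.1) cannot simply be omitted from Theorem 3.4(ii).

There are also trees on which neither sign works. Make leaf 1 of this quartet the sampled ancestor of a fifth leaf, and call its new zero-length pendant branch $e'$. The likelihood factorizes at leaf 1, so $\kappa_e<1$ is unchanged, while $\kappa_{e'}=2$. Recovery with $|\lambda|\le\lambda_0$ now requires $\hat\lambda_e\le\lambda\le\hat\lambda_{e'}$, and the probability that $\hat\lambda_e\le\hat\lambda_{e'}$ tends to $1/2$.

## 5. Conclusion

We have shown that, for sampled ancestors and short-branch polytomies, penalizing tree length opens zero-length branches and rewarding it closes them. The negative LASSO needs no pilot estimate. Its objective is the same function of a tree whichever binary resolution represents it, so it can be used during a topology search.

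Our results have limits. The branch-length condition is uniform over trees, but the constants in Theorem 3.5 are not. We have not computed $c_0$ or studied finite-sample performance. We also do not know whether (3.1) can be replaced by an upper bound on the branch lengths alone.

## References

- Clancy, D., Lyu, H. and Roch, S. (2025). Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.
- Felsenstein, J. (1978). Cases in which parsimony or compatibility methods will be positively misleading. *Syst. Zool.* 27, 401–410.
- Gascuel, O., Bryant, D. and Denis, F. (2001). Strengths and limitations of the minimum evolution principle. *Syst. Biol.* 50, 621–627.
- Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR* 21.
- Lee, J. D., Sun, Y. and Taylor, J. E. (2013). On model selection consistency of penalized M-estimators: a geometric theory. *NeurIPS*, 342–350.
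- Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2014). Sparsistency of $\ell_1$-regularized M-estimators. arXiv:1410.7605.
- Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44, 226–233.
- Rzhetsky, A. and Nei, M. (1993). Theoretical foundation of the minimum-evolution method of phylogenetic inference. *Mol. Biol. Evol.* 10, 1073–1095.
- Semple, C. and Steel, M. (2003). *Phylogenetics*. Oxford University Press.
- Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. arXiv:1205.0953.
- Štefankovič, D. and Vigoda, E. (2010). Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. arXiv:1003.5964.
- van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152, 161–166.
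- Ying, J., Cardoso, J. V. de M. and Palomar, D. P. (2020). Does the $\ell_1$-norm learn a sparse graph under Laplacian constrained graphical models? arXiv:2006.14925.
- Zhang, C., Dinh, V. and Matsen, F. A. (2018). Non-bifurcating phylogenetic tree inference via the adaptive LASSO. arXiv:1805.11073.
- Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *JMLR* 7, 2541–2563.
- Zou, H. (2006). The adaptive lasso and its oracle properties. *JASA* 101, 1418–1429.

## 6. Appendix

### 6.1 Lemmas

In this subsection $T$ is any finite tree whose vertices are observed or hidden, with all hidden degrees at least 3 and all lengths $q_f\in(0,g]$. Constants depend only on $Q$, and $g$ is small in terms of $Q$.

Let $X$ be the states at all vertices and $Y$ their observed part. Let $X'$ be a conditionally independent copy of $X$ given $Y$. We say that $X$ *changes* on an edge if its states at the two ends differ. Generating $X$ outward from a vertex or an edge shows that
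$$\mathbb P(X\text{ changes on each of }j\text{ given edges})\le(Cg)^j .\tag{6.1}$$
This remains true conditionally on the states at both ends of any other edge.

A *block* is a non-empty connected set $W$ of hidden vertices. Let $E(W)$ be the set of edges that meet $W$. Let $n(W)$ be the number of *boundary edges*, those with exactly one end in $W$, and let $\partial W$ be the set of their outer ends. Summing degrees gives
$$n(W)\ge|W|+2\ge3,\qquad |E(W)|\le2n(W).$$
At most $4^n$ blocks with $n(W)=n$ contain a given vertex. Indeed, such a block is determined by exploring its at most $2n$ edges and recording which ones lead out of it.

A *cluster* is a connected component of $\{v:X_v\ne X'_v\}$. Every cluster is a block, and each edge meets at most one cluster. Write $\mu(x\mid b)=\mathbb P(X_W=x\mid X_{\partial W}=b)$.

**Lemma 6.1.** *For each block $W$ and each assignment $x'$ on $W$,*
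$$\mathbb P(W\text{ is a cluster},\ X'_W=x'\mid X)\le\mu(x'\mid X_{\partial W}).\tag{6.2}$$
*For each vertex $v$ and each $n$,*
$$\sum_{W\ni v,\ n(W)=n}\mathbb P(W\text{ is a cluster})\le C^ng^{\lceil n/2\rceil}.$$

*Proof.* Given $X$ and the values of $X'$ outside $W$, the Markov property shows that $X'_W$ has law $\mu(\cdot\mid X'_{\partial W})$. If $W$ is a cluster then $X'_{\partial W}=X_{\partial W}$. This gives (6.2).

Let $p(x,b)=\mathbb P(X_W=x,X_{\partial W}=b)$. By (6.2), the probability that $W$ is a cluster is at most $\sum p(x,b)\mu(x'\mid b)$, summed over $b$ and over pairs $x,x'$ that differ at every vertex. Each term is symmetric in $x$ and $x'$, so it is at most $\min\{p(x,b),p(x',b)\}$.

On every boundary edge, at least one of $(x,b)$ and $(x',b)$ changes. By (6.1) the minimum is therefore at most $(Cg)^{\lceil n/2\rceil}$. There are at most $r^{3n}$ terms and $4^n$ blocks. ∎

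**Lemma 6.2.** *Let $G_1,G_2$ be functions of the states on vertex sets $U_1,U_2$. Write $U_1\leftrightarrow U_2$ for the event that some cluster meets both sets. Then*
$$\mathbb E\big[\mathbb E[G_1\mid Y]\,\mathbb E[G_2\mid Y]\big]=\mathbb E[G_1(X)G_2(X)]+\mathbb E\big[G_1(X)\big(G_2(X')-G_2(X)\big);\,U_1\leftrightarrow U_2\big].$$

*Proof.* The left side equals $\mathbb E[G_1(X)G_2(X')]$. A pair $(x,x')$ with common observed part $y$ has probability $\mathbb P(x)\mathbb P(x')/\mathbb P(y)$. Exchanging $x$ and $x'$ on a cluster only permutes the factors of this product, because they agree on the outer boundary of the cluster. It also preserves the set of clusters.

On the complement of $\{U_1\leftrightarrow U_2\}$, make this exchange on every cluster that meets $U_2$. This measure-preserving involution fixes $G_1(X)$ and negates $G_2(X')-G_2(X)$. So the complement contributes zero. ∎

For an edge $f=vw$, put
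$$\chi_f(X)=q_f\,\frac{(QM_f)(X_v,X_w)}{M_f(X_v,X_w)}=\mathbf 1\{X\text{ changes on }f\}+O(q_f).$$
By reversibility this does not depend on the orientation of $f$. It is $q_f$ times the complete-data score, so $\mathbb E[\chi_f\mid Y]=q_fs_f$. It has mean zero given either endpoint, so $\mathbb E[\chi_e\chi_f]=0$ for $e\ne f$. Since $Q$ has mean rate 1, $\mathbb E\chi_f^2=q_f+O(q_f^2)$.

Let $W_e$ be the cluster meeting $e$. If there is none, put $W_e=\emptyset$ and $n(W_e)=0$. Lemmas 6.2 and 6.1 give, for the Fisher information of $T$,
$$\begin{aligned}q_eq_fI_{ef}&=\mathbf 1_{e=f}\,\mathbb E\chi_e^2+\mathbb E\big[\chi_e(X)\big(\chi_f(X')-\chi_f(X)\big);\,f\in E(W_e)\big],\\ \mathbb E\,n(W_e)&\le Cg^2 .\end{aligned}\tag{6.3}$$

### 6.2 Proofs of main theorems

**Proof of Theorem 3.4(i).** Let $e$ be contracted into the observed vertex $v$. For each edge $i$ of $T^*$ at $v$, let $T_i$ be the part of $T^*$ consisting of $i$ and everything beyond it. Let $Y^{(i)}$ be the observed states beyond $i$. At $q^*$ the $Y^{(i)}$ are independent given $Y_v$. Hence, for an edge $f$ of $T_i$, the score $s_f$ is a function of $(Y_v,Y^{(i)})$.

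For every $e'\in E$ we have $I_{e'f}=\partial_{e'}\sum_\psi P_q(\psi)s_f(\psi)$ at $q^*$. Lengthening $e$ has the same effect on the law of $(Y_v,Y^{(i)})$ as lengthening $i$ if $i\in\sigma_e$, and has no effect otherwise. Lengthening an edge $i'\neq i$ of $T^*$ at $v$ has no effect on this law. Therefore
$$I_{eS}=\sum_{i\in\sigma_e}I_{iS}.$$
Since $I_{iS}I_{SS}^{-1}\mathbf 1=1$ for $i\in S$, we get $\kappa_e=m_e$. ∎

**Proof of Theorem 3.4(ii).** Write $q=q^*$ and $g=\max_fq_f$. By (3.1), $g\le c_0$. The constants $C$ depend only on $Q$.

*Step 1: the positive branches.* Apply (6.3) to $T^*$. For each $e\in S$,
$$\sum_{f\in S}\big|q_eq_fI_{ef}-\mathbf 1_{e=f}\,q_e\big|\le Cq_e^2+C\,\mathbb E\,n(W_e)\le Cg^2\le Cc_0q_e .$$
So the matrix $(I_{ef}q_f)_{e,f\in S}$ is within $Cc_0$ of the identity in the maximum row-sum norm. For small $c_0$ it follows that
$$I_{SS}^{-1}\mathbf 1=(a_fq_f)_{f\in S},\qquad|a_f-1|\le Cc_0 .$$

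*Step 2: a formula for $\kappa_e$.* By part (i) we may take $e\in A$ hidden. Restore $e$ to $T^*$ with length $\delta\in(0,g]$. Both of its ends are hidden and have degree at least $m_e+1\ge3$, so Section 6.1 applies to this tree. On it, define
$$\Delta=\sum_{f\in S\cap E(W_e)}a_f\big(\chi_f(X')-\chi_f(X)\big).$$
The Fisher information is continuous at $q^*$, so (6.3) gives
$$\kappa_e=\sum_{f\in S}a_fq_fI_{ef}=\lim_{\delta\to0}\delta^{-1}\mathbb E[\chi_e(X)\Delta].$$
Let $B$ be the event that $X$ changes on $e$. We have $\chi_e=\mathbf 1_B+O(\delta)$, $\mathbb P(B)=\delta+O(\delta^2)$ and $\mathbb E|\Delta|\le Cg^2$. Also, $\Delta$ is bounded for a fixed tree. Hence
$$\kappa_e\ge\liminf_{\delta\to0}\mathbb E[\Delta\mid B]-Cg^2 .$$

Given $X$, the probability that $X'$ changes on $e$ is at most $\mathbb P(B)/\min_\psi\mathbb P(Y=\psi)$. For a fixed tree this tends to zero with $\delta$. Therefore $\mathbb P(W_e\ne\emptyset\mid B)\to1$.

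*Step 3: counting changes.* For a block $W$ meeting $e$, let $n'(W)\ge n(W)-1$ be its number of boundary edges in $S$. Let $j(W)$ be the number of edges of $S\cap E(W)$ on which $X$ changes.

The block contains an end of $e$. At least $m_e$ edges of $S$ leave that end, and each is a boundary edge or leads to one. So $n'(W)\ge m_e$.

Suppose that $W_e=W\neq\emptyset$. Then $X'$ changes on every boundary edge on which $X$ does not, and hence on at least $n'-j$ edges of $S\cap E(W)$. Each $a_f\chi_f$ is within $Cc_0$ of the indicator of a change, and $|E(W)|\le4n'$. For small $c_0$ we obtain
$$\Delta\ge(1-\theta/4)\,n'(W)-2j(W).$$
Separating the cases $j\le\theta n'/8$ and $j>\theta n'/8$ gives
$$\Delta\ge(1-\theta/2)\,m_e\mathbf 1\{W_e\ne\emptyset\}-\Gamma,\qquad \Gamma=\sum_W2j(W)\,\mathbf 1\{j(W)>\theta n'(W)/8\},$$
where the sum is over all blocks meeting $e$.

The variable $\Gamma$ depends on $X$ alone. There are at most $2\cdot4^n$ such blocks with $n(W)=n$, and each $E(W)$ has at most $4^n$ subsets. By (6.1),
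$$\mathbb E[\Gamma\mid B]\le\sum_{n\ge3}8n\,16^n(Cg)^{\theta(n-1)/8}.$$
For $c_0$ small in terms of $Q$ and $\theta$, this sum plus $Cg^2$ is at most $\theta$. Then $\kappa_e\ge(1-\theta/2)m_e-\theta\ge(1-\theta)m_e$, because $m_e\ge2$. ∎

**Proof of Theorem 3.5.** All $\kappa_e$ exceed 1. On the event of Lemma 3.2(i), a value $|\lambda|\le\lambda_0$ therefore recovers $A$ exactly when
$$\lambda\le\hat\lambda:=\min_{e\in A}\hat\lambda_e .$$
The tail bound in Lemma 3.2(ii) gives (i). Moreover, $\sqrt k\hat\lambda$ converges in law to $\min_e\xi_e/(\kappa_e-1)$. This limit has a continuous law and is unbounded below, which gives (ii) and (iii).

For (iv), consider a binary topology $\tau'$. Suppose first that some $q\in[0,g_0]^{E(\tau')}$ generates $P^*$. The two-leaf marginals determine the leaf distances. These distances determine the contracted tree and its lengths, by uniqueness of the tree representing a tree metric (Semple and Steel, 2003, Chapter 7). So $q$ contracts to $T^*$ and is admissible, and (i) applies on $\tau'$.

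Otherwise, the minimum of $-F(\cdot\,;P^*)$ on $\tau'$ strictly exceeds $-F(q^*;P^*)$. By compactness, $\tau'$ contains no overall minimizer when $(\hat p,\lambda)$ is close enough to $(P^*,0)$. Decrease $\lambda_0$, apply Hoeffding's inequality to $\hat p$, and take a union bound over the finitely many topologies. ∎

**Proof of Theorem 3.6.** By Lemma 3.3 it suffices to show that $(I^{-1}\mathbf 1)_e=-(1+O(\varepsilon))H_e$ for $e\in A$. We work on $T^*$, and constants now depend on $r,K,D$.

*Step 1: local scores.* For $e\in S$, put $\sigma_e=\{e\}$ and $m_e=1$, and let $v$ be either end of $e$. For $e\in A$, let $v$ be the vertex into which $e$ is contracted. Let $v_i$ be the other end of $i\in\sigma_e$. Put $U_e=\{v\}\cup\{v_i:i\in\sigma_e\}$ and $h_e=h(\sigma_e)$.

Increase $q_e$, reading $X_v$ for $e\in A$ at the end of $e$ away from $\sigma_e$. The resulting score of $X$ is
$$\tilde s_e(X)=-1+\alpha\sum_{y\ne X_v}\ \prod_{i\in\sigma_e}\frac{M_i(y,X_{v_i})}{M_i(X_v,X_{v_i})},$$
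and $\mathbb E[\tilde s_e\mid Y]=s_e$. Every single state $X_w$ has law $\pi$ whatever $q_e$ is, so $\mathbb E[\tilde s_e\mid X_w]=0$. Conditioning on a separating vertex gives $\mathbb E[\tilde s_e\tilde s_f]=0$ whenever $U_e\cap U_f=\emptyset$.

Let $B_e$ be the set of assignments in which all the $v_i$ share a state different from that of $v$. Each ratio in the product is $(1+O(\varepsilon))/(\alpha q_i^*)$ if $X_{v_i}=y$, and $O(1)$ otherwise. Hence, uniformly in $X$,
$$h_e(1+\tilde s_e)=\mathbf 1_{B_e}+O(\varepsilon),\qquad \mathbb P(X\in B_e)=(1+O(\varepsilon))h_e .$$
Since $1+\tilde s_e$ is non-negative with mean 1, its integral outside $B_e$ is $O(\varepsilon)$. Using $\mathbb E\tilde s_f=0$, we get
$$h_fI_{ef}=\mathbb E\big[(1+\tilde s_e(X))\,h_f\tilde s_f(X')\big]=\mathbb P(X'\in B_f\mid X\in B_e)+O(\varepsilon).$$

*Step 2: distant branches.* Fix $e$ and put $R=2D+2$. Call $f$ *near* if $U_f$ is within graph distance $R$ of $U_e$. There are $O(1)$ near edges.

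If $f$ is not near, a cluster meeting both $U_e$ and $U_f$ has $n(W)>R$. A block meets $U_f$ for at most $Cn(W)$ edges $f$. Since $|\tilde s_e|\le C\varepsilon^{-D}$ and $h_f|\tilde s_f|\le C$, Lemmas 6.1 and 6.2 give
$$\sum_{f\text{ not near}}h_f|I_{ef}|\le C\varepsilon^{-D}\sum_{n>R}nC^n\varepsilon^{n/2}=O(\varepsilon).$$

*Step 3: near branches.* Let $U$ be the union of the sets $U_f$ over near $f$. It contains $v$ and all its neighbors. Condition on $X\in B_e$, an event of probability at least $\varepsilon^D/C$. With conditional probability $1-O(\varepsilon)$, both of the following hold:

- $X$ changes on no edge within distance $R$ of $U$, apart from the edges of $\sigma_e$;
- no cluster with $n(W)>R$ meets $U$ (by Lemma 6.1).

There remain $O(1)$ possible clusters $W$ meeting $U$, each with $O(1)$ possible values $x'$ of $X'_W$. Let $j$ and $j'$ count the changes on $E(W)$ in $X$ and in $(x',X_{\partial W})$. By (6.2), the probability of this possibility given $X$ is at most
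$$\frac{\mu(x'\mid X_{\partial W})}{\mu(X_W\mid X_{\partial W})}\le C\varepsilon^{j'-j}.$$
So only possibilities with $j'\le j$ matter.

If $e\in S$ or $v\notin W$, then $j\le1$ and $j'\ge n(W)-j\ge2$, so $j'>j$.

Suppose instead that $e\in A$ and $v\in W$. Then $j=m_e$, and $v$ is hidden of degree $d\ge2m_e$. Every boundary edge outside $\sigma_e$ counts toward $j'$. Each of the $d-m_e$ directions from $v$ outside $\sigma_e$ contains at least one such edge, and any direction into which $W$ extends contains at least two. Thus $j'\le j$ forces $e$ to be balanced, $W=\{v\}$, and $x'$ to be the common state $y$ of the $v_i$.

It follows that, with conditional probability $1-O(\varepsilon)$, we have $X'=X$ on $U$, except that $X'_v$ may equal $y$ when $e$ is balanced. In that event the changes move from $\sigma_e$ to $\sigma'_e$. The conditional law of $X'_v$ given its neighbors shows that, for balanced $e$, we have $X'_v=X_v$ with probability $p_e+O(\varepsilon)$, where $p_e=h_e/H_e$. Put $p_e=1$ for all other $e\in E$.

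Combining the three steps gives $\sum_f|h_fI_{ef}-L_{ef}|=O(\varepsilon)$ for every $e$, where
$$L_{ef}=p_e\mathbf 1\{\sigma_f\subseteq\sigma_e\}+(1-p_e)\mathbf 1\{\sigma_f\subseteq\sigma'_e\}.$$

*Step 4: inversion.* Distinct edges of $\tau$ define distinct splits. So if $L_{ef}\neq0$ and $f\ne e$, then $m_f<m_e$. Thus $L$ is triangular with at most $D$ levels. It has bounded row sums and diagonal entries $p_e\ge1/C$, so $L^{-1}$ has bounded row-sum norm.

Put $a_f=1$ on $S$ and $a_f=-1/p_f$ on $A$. Clearly $(La)_e=1$ for $e\in S$. For $e\in A$, let $\sigma$ be a free side of size $m_e$. The edges $f\ne e$ with $\sigma_f\subseteq\sigma$ are the $m_e$ edges of $\sigma$ and the $m_e-2$ zero-length edges between them and $e$. None of the latter is balanced. Therefore
$$(La)_e=m_e-(m_e-2)+p_ea_e=1 .$$
So $La=\mathbf 1$, and $(I^{-1}\mathbf 1)_e=h_e(a_e+O(\varepsilon))$. For $e\in A$ this is $-(1+O(\varepsilon))H_e$. ∎

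**Proof of Theorem 3.7.** Every pattern occurs in the data and the objective is finite, so $P_q>0$. Suppose that the pendant edge $e$ at a leaf $v$ has $q_e=0$. Consider the component of $v$ formed by the edges of $\mathcal A(q)\subseteq A$. It contains no other leaf, so $m\ge2$ edges $i$ leave it, each with $q_i>0$. Let $Y^{(i)}$ be the leaf states beyond $i$. These are independent given $Y_v$ under both $P_q$ and $P^*$.

Put $\rho_i(y)=P_q(Y^{(i)}\mid y)/P_q(Y^{(i)}\mid Y_v)$, where the conditioning is on the state at $v$. Then
$$1+\partial_i\log P_q=\alpha\sum_{y\ne Y_v}\rho_i(y),\qquad 1+\partial_e\log P_q=\alpha\sum_{y\ne Y_v}\prod_i\rho_i(y).$$
By the symmetry of the model, the mean of $\rho_i(y)$ under $P^*$ given $Y_v=x$ is the same for all $x\ne y$. Independence gives the exact identity
$$1+\partial_eF(q;P^*)=\prod_i\big(1+\partial_iF(q;P^*)\big).$$

All the integrands are non-negative, so replacing $P^*$ by $\hat p$ multiplies each of these $m+1$ quantities by a factor in $[1-\eta,1+\eta]$. At a local minimizer, $\partial_iF(q;\hat p)\ge\lambda\ge\partial_eF(q;\hat p)$. Hence
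$$1+\lambda\ge(1-\eta)\Big(\frac{1+\lambda}{1+\eta}\Big)^m\ge(1-\eta)\Big(\frac{1+\lambda}{1+\eta}\Big)^2 .$$
This gives $1+\lambda\le(1+\eta)^2/(1-\eta)\le1+4\eta$, a contradiction. ∎

### 6.3 Technical proofs

**Proof of Lemmas 3.2 and 3.3.** Two leaves at distance $d$ have joint law $\pi_x(e^{dQ})_{xy}$, which is injective in $d$ with non-zero derivative. On a binary tree, the linear map from branch lengths to leaf distances is injective. Hence $q^*$ is the only point of $\mathcal T$ generating $P^*$, and the scores are linearly independent. So $I$ and its Schur complement $J$ are positive definite.

The formula for $P_q$ is analytic on $\mathbb R^E$ and sums to 1 there. Thus $\nabla F(q^*;P^*)=0$ and $-\nabla^2F(q^*;P^*)=I$. Choose an open ball $V\subset\mathbb R^E$ around $q^*$ on which $P_q>0$, $q_S>0$ and $q<g_0$ coordinatewise, and on which $-F(\cdot\,;p)$ is strictly convex for all $p$ near $P^*$.

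For such $p$ the objective is jointly continuous in $(q,p,\lambda)$, $q\in\mathcal T$, with values in $(-\infty,\infty]$. At $(P^*,0)$ its unique minimizer is $q^*$. By compactness, all minimizers lie in $V$ when $(p,\lambda)$ is near $(P^*,0)$. The minimizer is then unique, and it is the only point of $V\cap\mathcal T$ with
$$\partial_eF=\lambda\ \text{ if }q_e>0,\qquad\partial_eF\le\lambda\ \text{ if }q_e=0 .$$

Put $Z=\sum_\psi(p-P^*)(\psi)\,s(\psi)$ and $\zeta=|\lambda|+\|p-P^*\|$. The implicit function theorem gives a smooth $\tilde q(p,\lambda)\in V$ with $\tilde q_A=0$ and $\partial_fF(\tilde q;p)=\lambda$ for $f\in S$. It is unique by strict convexity, and
$$\tilde q_S-q_S^*=I_{SS}^{-1}(Z_S-\lambda\mathbf 1)+O(\zeta^2).\tag{6.4}$$
Recovery occurs exactly when $G_e(p,\lambda):=\lambda-\partial_eF(\tilde q;p)\ge0$ for all $e\in A$. By (6.4),
$$G_e(p,\lambda)=(1-\kappa_e)\lambda-\big(Z_e-I_{eS}I_{SS}^{-1}Z_S\big)+O(\zeta^2).$$

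If $\kappa_e\ne1$, then $\partial_\lambda G_e$ has the sign of $1-\kappa_e$ throughout a neighborhood of $(P^*,0)$. So there is $\lambda_0>0$ such that, for $p$ near $P^*$, the function $G_e(p,\cdot)$ is strictly monotone on $[-\lambda_0,\lambda_0]$ and has a root $\lambda_e(p)$ there. This root satisfies
$$(\kappa_e-1)\lambda_e(p)=-\big(Z_e-I_{eS}I_{SS}^{-1}Z_S\big)+O(\|p-P^*\|^2).$$
Set $\hat\lambda_e=\lambda_e(\hat p)$ when $\hat p$ is in this neighborhood, and $\hat\lambda_e=0$ otherwise. At $p=\hat p$, the vector $\sqrt kZ$ converges in law to $N(0,I)$. This and Hoeffding's inequality prove Lemma 3.2.

For Lemma 3.3, apply the implicit function theorem in all coordinates. It gives a critical point $q^\circ\in V$ of the objective with
$$q^\circ-q^*=I^{-1}(Z-\lambda\mathbf 1)+O(\zeta^2).$$
Under the stated tuning, $q^\circ\to q^*$ and $q^\circ_e/\lambda_k\to-u_e>0$ for $e\in A$, in probability. So with probability tending to one, $q^\circ$ lies in $\mathcal T$ and is the minimizer. ∎

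**Proof of Proposition 4.1.** Put $\omega(x,y)=r\mathbf 1_{x=y}-1$, so that $M_f=(1+e^{-\beta q_f}\omega)/r$. Let $d_{ij}$ be the leaf distances. Expanding the product over the four pendant edges gives
$$r^4P_q(\psi)=1+\sum_{i<j}e^{-\beta d_{ij}}\,\omega(\psi_i,\psi_j)+O(t^{3/2})$$
at $q^*$, and the same error bound holds for first derivatives in $q$.

Under the uniform law, the six functions $\omega(\psi_i,\psi_j)$ are orthogonal and have equal norms. So $t^{-2}I$ converges to a positive multiple of $\sum_{i<j}a_ia_j\,z_{ij}z_{ij}^{\mathsf T}$, where $z_{ij}\in\{0,1\}^E$ indicates the path from $i$ to $j$. The $S\times S$ block of this matrix is invertible. Hence
$$\lim_{t\to0}\kappa_e=w_{13}+w_{14}+w_{23}+w_{24},$$
where $w_{ij}=a_ia_j(x_i+x_j)$ and $x\in\mathbb R^4$ solves $\sum_{j\ne i}w_{ij}=1$ for each $i$.

These four equations imply $w_{12}=w_{34}$, $w_{13}=w_{24}$ and $w_{14}=w_{23}$. Computing $x_1+x_2+x_3+x_4$ from each of the three pairings gives
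$$2w_{12}=(b+1/b)\,w_{13}=(b+1/b)\,w_{14}.$$
Together with $w_{12}+w_{13}+w_{14}=1$, this yields $w_{13}=w_{14}=2/(4+b+1/b)$. The limit is $4w_{13}$, as claimed. ∎
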